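\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bbg}{\bar{\bm{g}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bmeta}{\bm{\eta}}
\newcommand{\sfK}{\mathsf{K}}
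\newcommand{\Net}{\cG_{\cH,\cW,\cS,\cB}}
\newcommand{\CGMMD}{\textsf{CGMMD}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof for One-shot Conditional Sampling:\\ Nearest Neighbors meet the Ghost Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery does it take to certify a conditional sampler trained on a nearest-neighbor graph? Chatterjee, Choudhury and Hore proved a finite-sample error bound for such a sampler, \CGMMD. Their proof develops a Gaussian-complexity inequality for nearest-neighbor statistics and invokes an approximation theorem based on bit extraction. We give a short proof of the bound, in both its main and its general form, that needs neither tool. Once the observations are randomly exchanged with a ghost sample, the difference between the two empirical losses is an odd function of the exchanges, and one application of McDiarmid's inequality controls the whole fluctuation. The bias follows from a comparison of volumes, and the approximation error from interpolation on a grid.
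\end{abstract}

\section{Introduction}

A conditional generator for a response $\bY\in\R^p$ and a predictor $\bX\in\R^d$ is a map $\bg$ such that $\bg(\bmeta,\bx)$, with $\bmeta$ Gaussian noise, has approximately the law of $\bY$ given $\bX=\bx$ \citep{zhou}. Its error can be measured by the expected conditional maximum mean discrepancy (ECMMD), whose square is the average over $\bX$ of the squared kernel distance between the true and generated conditional laws \citep{park,huang,cnb}.

\citet{cch} train a ReLU network by minimizing a $k$-nearest-neighbor estimate of this quantity, and call the result \CGMMD. Their main theorem bounds its population loss with high probability. The obstacle is that the objective is a sum over the edges of a random graph, so its terms are dependent.

Their proof conditions on the predictors, which freezes the graph and splits the stochastic error into three parts. For the first, they extend the theory of weak interactions of \citet{maurer} to nearest-neighbor graphs and estimate the resulting Gaussian complexity. For the second, they bound the tails of nearest-neighbor distances through a cover by light and heavy balls. For the third, they run a separate Rademacher argument. Each part has its own concentration step, and the approximation error is taken from \citet{shen}. We know of no other proof of the theorem; related work is discussed in Appendix~\ref{app:background}.

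\subsection{Symmetrizing without Freezing the Graph}

We let the graph move with the data. Replacing one whole observation, predictor included, changes the objective by $O(1/n)$. Take a second sample, exchange corresponding observations according to random signs, and subtract the two objectives. Reversing all signs negates this difference, so it has mean zero however complicated the graph is. It also has bounded differences, so it is sub-Gaussian. These are the only properties of a Rademacher sum used in the classical argument of \citet{vc}, which therefore applies directly. This way of treating a nonlinear statistic is known in learning theory \citep{agarwal,steinke}. Our observation is that it disposes of the entire fluctuation of the \CGMMD\ objective in one step.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{A Short Proof.} Appendix~\ref{app:proofs} proves Theorem 4.4 of \citet{cch} and its generalization, their Theorem E.4, for every output dimension. It quotes only McDiarmid's inequality, Sauer's lemma and the pseudo-dimension bound for ReLU networks. The original proof also rests on these three.

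\item \textbf{One Geometric Fact.} No point lies in more than $O(k)$ of the $k$-nearest-neighbor balls. Applied at a data point, this gives bounded differences. Integrated over space, it bounds the bias.

\item \textbf{Elementary Approximation.} The theorem asks a network to resolve about as many grid points as it has neurons, so piecewise linear interpolation suffices. The interpolant inherits Lipschitz continuity, which also supplies a class on which all the hypotheses can be verified (Appendix~\ref{app:holder}).
\end{itemize}

\section{Technical Background}

Let $\bmeta\sim\mathrm N(\bm 0,\bm I_m)$ be independent of $(\bY,\bX)$. Write $\bU=(\bmeta,\bX)$ and $D=d+m$. We fix a true conditional sampler $\bbg:\R^D\to\R^p$, meaning that $(\bbg(\bU),\bX)$ has the law of $(\bY,\bX)$. Responses are compared through a kernel $\sfK$ with reproducing kernel Hilbert space $\cK$.

\begin{assumption}\label{ass:kernel}
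The kernel $\sfK:\R^p\times\R^p\to\R$ is positive definite, satisfies $|\sfK|\le\kappa$, and is $L_\sfK$-Lipschitz in each argument.
\end{assumption}

\citet{cch} also take $\sfK$ to be characteristic. This makes zero loss equivalent to exact sampling, but the error bound does not need it.

\subsection{ECMMD: The Population Loss}

For a generator $\bg:\R^D\to\R^p$, the squared ECMMD is
\begin{equation}\label{eq:loss}
\cL(\bg)=\E\|h_{\bg}(\bX)\|_\cK^2,\qquad
h_{\bg}(\bx)=\E\bigl[\sfK(\bbg(\bmeta,\bx),\cdot)-\sfK(\bg(\bmeta,\bx),\cdot)\bigr].
\end{equation}
Thus $h_{\bg}(\bx)$ is the conditional mean of $\sfK(\bY,\cdot)-\sfK(\bg(\bU),\cdot)$ given $\bX=\bx$.

\subsection{ECMMD: The Nearest Neighbor Objective}

Let $n\ge3$ and $1\le k<n$. The sample $\bZ=(\bZ_1,\dots,\bZ_n)$ consists of independent copies $\bZ_i=(\bY_i,\bU_i)$ of $(\bY,\bU)$. Write $i\to j$ if $\bX_j$ is one of the $k$ points nearest to $\bX_i$ among $\{\bX_\ell:\ell\ne i\}$, with ties broken by index. Put
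\begin{align*}
\mathsf H_{\bg}(\bZ_i,\bZ_j)
&=\bigl\langle \sfK(\bY_i,\cdot)-\sfK(\bg(\bU_i),\cdot),\ \sfK(\bY_j,\cdot)-\sfK(\bg(\bU_j),\cdot)\bigr\rangle_\cK\\
&=\sfK(\bY_i,\bY_j)-\sfK(\bY_i,\bg(\bU_j))-\sfK(\bg(\bU_i),\bY_j)+\sfK(\bg(\bU_i),\bg(\bU_j)),
\end{align*}
so that $|\mathsf H_{\bg}|\le4\kappa$. Given a class $\cG$ of generators, the \CGMMD\ sampler is any minimizer
\begin{equation}\label{eq:objective}
\hat\bg\in\arg\min_{\bg\in\cG}\hat\cL(\bg;\bZ),\qquad
\hat\cL(\bg;\bZ)=\frac1{nk}\sum_{i=1}^n\ \sum_{j:\,i\to j}\mathsf H_{\bg}(\bZ_i,\bZ_j).
\end{equation}

\section{Analysis and Convergence Guarantees}

Section~\ref{sec:bounds} states the finite-sample bound, and Section~\ref{sec:convergence} records the consistency that follows from it. Both are proved in Appendix~\ref{app:proofs}.

\subsection{Non-Asymptotic Error Bounds}\label{sec:bounds}

\paragraph{The network class.} Let $\Net$ consist of the ReLU networks $\bg:\R^D\to\R^p$ with $\cH$ layers, width $\cW$ and $\cS$ parameters that satisfy $\|\bg\|_\infty\le\cB$, where $\|\bg\|_\infty$ is the supremum over all inputs and coordinates. As in the proof of \citet{cch}, a shallower and narrower network obeying this bound counts as a member, by padding. Only the approximation step uses this convention, and Remark~\ref{rem:narrow} covers the weakest form of it under which their proof applies.

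\begin{assumption}\label{ass:data}
There are constants $C_0,C_1,C_2,C_3,\alpha,\beta_2>0$ and $\beta_1\ge0$ for which the following hold.
\begin{enumerate}
\item The law of $\bX$ is supported on $\cX\subseteq\R^d$ and has no atoms.
\item $\P(\|\bX\|_2>t)\le C_1\exp(-C_2t^\alpha)$ for all $t>0$.
\item The sampler $\bbg$ is continuous and $\|\bbg\|_\infty\le C_0$.
\item For all $\bg\in\cG$ and $\bx,\bx_1,\bx_2\in\cX$,
\begin{equation}\label{eq:holder}
\bigl|\langle h_{\bg}(\bx),h_{\bg}(\bx_1)-h_{\bg}(\bx_2)\rangle_\cK\bigr|
\le C_3\bigl(1+\|\bx\|_2^{\beta_1}+\|\bx_1\|_2^{\beta_1}+\|\bx_2\|_2^{\beta_1}\bigr)\|\bx_1-\bx_2\|_2^{\beta_2}.
\end{equation}
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:net}
We have $\cB\ge C_0$, and $\cH,\cW$ exceed a sufficiently large constant depending only on $D$ and $p$.
\end{assumption}

The hypotheses of \citet{cch} imply these. They require $\|\bX_1-\bX_2\|_2$ to have a continuous distribution, which excludes atoms. They also let $\cH,\cW\to\infty$ and argue for large $n$.

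We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $d,m,p,\sfK$ and the constants of Assumption~\ref{ass:data}. Let $\Phi$ be the standard normal distribution function, and set
\[
\omega_{\bbg}^E(r)=\sup\bigl\{\|\bbg(\bu)-\bbg(\bu')\|_2:\ \bu,\bu'\in E,\ \|\bu-\bu'\|_2\le r\bigr\},
\qquad \omega_{\bbg}=\omega_{\bbg}^{\R^D}.
\]

\begin{theorem}\label{thm:main}
Let $\cG=\Net$, and suppose that Assumptions~\ref{ass:kernel}, \ref{ass:data} and~\ref{ass:net} hold. For $\delta\in(0,1)$ put
\[
\rho_n=\sqrt{\frac{\cB^2\cH\cS\log\cS\log n}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}.
\]
\begin{enumerate}
\item[(a)] Suppose $C_0=C_2=\beta_2=1$, $\alpha=2$, $\beta_1=0$ and $k\le\sqrt n$. With probability at least $1-\delta$,
\[
\cL(\hat\bg)\lesssim\frac{\sqrt{\log n}}{n^{1/(2d)}}+\rho_n+\omega_{\bbg}\left(\frac{2\sqrt{\log n}}{(\cH\cW)^{1/D}}\right).
\]
\item[(b)] In general, with probability at least $1-\delta$, for all $R>0$ and $E=[-R,R]^D$,
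\begin{align*}
\cL(\hat\bg)\lesssim{}&(\log n)^{\beta_2/\alpha}\Bigl(\frac kn\Bigr)^{\min\{\beta_2/d,\,1/2\}}+\rho_n\\
&+1-\Phi(R)^m\bigl(1-C_1e^{-C_2R^\alpha}\bigr)+\omega_{\bbg}^E\left(\frac{2R}{(\cH\cW)^{1/D}}\right).
\end{align*}
\end{enumerate}
Both bounds also hold for any subclass $\cG\subseteq\Net$ that contains the interpolant $\bg_R$ of \eqref{eq:interpolant} for the relevant $R$, which in part (a) is $\sqrt{\log n}$.
\end{theorem}

Part (a) is Theorem 4.4 of \citet{cch}, with the polylogarithmic factor made explicit. Part (b) implies their Theorem E.4. In place of our first term, that theorem has a sum of nonnegative terms including $\sqrt{\nu_n}$, where
\[
\nu_n=(\log n)^{2\beta_2/\alpha}\Bigl(\frac{k\log n}{n}\Bigr)^{\min\{2\beta_2/d,\,1\}},
\]
with one further factor $\log n$ when $d=2\beta_2$. Our first term is at most $\sqrt{\nu_n}$.

\begin{remark}
The last sentence of Theorem~\ref{thm:main} matters in applications. For a characteristic kernel, condition \eqref{eq:holder} cannot hold uniformly over networks with unrestricted weights. Both here and in \citet{cch}, it should therefore be read as a restriction on the class. Our proof makes no use of this incompatibility. Appendix~\ref{app:holder} explains it and gives a subclass that satisfies every hypothesis.
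\end{remark}

\subsection{Convergence of the Empirical Sampler}\label{sec:convergence}

As in \citet{cch}, the bound shows that the generated conditional law approaches the true one.

\begin{corollary}\label{cor:convergence}
In the setting of Theorem~\ref{thm:main}(b), let $n\to\infty$ with $k\le\sqrt n$, $\cH\cW\to\infty$ and $\cB^2\cH\cS\log\cS\log n=o(n)$. Then $\cL(\hat\bg)\to0$ almost surely and in expectation.
\end{corollary}

\section{Conclusion}

The error bound for \CGMMD\ requires no concentration theory specific to nearest neighbors. The graph enters the fluctuation bound only through the fact that one observation affects $O(k)$ of the $nk$ terms. The same argument therefore applies to any graph on the predictors with this property.

\newpage
\appendix
\part*{Supplementary Materials}

\section{Selected Background and Influences}\label{app:background}

The estimator, the assumptions and the theorem are due to \citet{cch}. Each device in our proof also has a prior source, and the contribution lies in combining them.

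\paragraph{Ghost samples for nonlinear statistics.} Symmetrization with a second sample goes back to \citet{vc}. \citet{agarwal} combine random exchanges with McDiarmid's inequality for the area under the ROC curve, and \citet[Section 5.3]{steinke} do so for general losses of low sensitivity. Lemma~\ref{lem:fluctuation} is an instance of this method. The inequality of \citet{maurer}, and its extension in Appendix G of \citet{cch}, give bounds in terms of Gaussian complexity. We do not reprove those results, since the error bound only needs a cover in the maximum norm.

\paragraph{Nearest-neighbor geometry.} The cone argument in Lemma~\ref{lem:geometry} is that of \citet{stone}, and its formulation as a bound on the overlap of balls appears in \citet{miller}. Volume bounds for nearest-neighbor distances can be found in \citet{liitiainen} and \citet{biau}. Bounded differences for nearest-neighbor statistics are used by \citet{azadkia} and \citet{deb}, and by \citet{cch} themselves. The identity that opens the proof of Lemma~\ref{lem:bias} is also taken from the last paper.

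\paragraph{Interpolation by networks.} Our interpolant is the sum of spike functions in Proposition 1 of \citet{yarotsky}. Its integral form is the threshold description of the extension of \citet{lovasz}, and its preservation of regularity is studied by \citet{hong}. We trade width for depth by carrying the input and a running sum through the layers, as in \citet{hanin}.

\paragraph{Other estimators.} \citet{chai} and \citet{martino} obtain faster rates for generators trained by kernel scores with several noise draws per observation. Their objectives contain no graph, and their results do not cover the minimizer of \eqref{eq:objective}.

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:convergence}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\cG$ be any nonempty subclass of $\Net$ satisfying the assumptions. Define the fluctuation and the bias by
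\[
T_1=\sup_{\bg\in\cG}\bigl|\hat\cL(\bg;\bZ)-\E\hat\cL(\bg;\bZ)\bigr|,\qquad
T_2=\sup_{\bg\in\cG}\bigl|\E\hat\cL(\bg;\bZ)-\cL(\bg)\bigr|.
\]
Suprema over $\cG$ are measurable, as they can be restricted to a countable subset that is dense for locally uniform convergence. Since $\hat\bg$ minimizes $\hat\cL$,
\begin{equation}\label{eq:decomposition}
\cL(\hat\bg)\le2T_1+2T_2+\inf_{\bg\in\cG}\cL(\bg).
\end{equation}
There is one lemma for each term.

\begin{lemma}\label{lem:fluctuation}
With probability at least $1-\delta$, we have $T_1\lesssim\rho_n$.
\end{lemma}

\begin{lemma}\label{lem:bias}
We have $T_2\lesssim(\log n)^{\beta_2/\alpha}(k/n)^{\min\{\beta_2/d,\,1/2\}}$. If $\beta_1=0$, then $1/2$ may be replaced by $1$.
\end{lemma}

\begin{lemma}\label{lem:approx}
For $R>0$ and $E=[-R,R]^D$, there is $\bg_R\in\Net$ with
\[
\cL(\bg_R)\lesssim1-\Phi(R)+C_1e^{-C_2R^\alpha}+\omega_{\bbg}^E\bigl(2R(\cH\cW)^{-1/D}\bigr).
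\]
\end{lemma}

Insert these bounds into \eqref{eq:decomposition}. Part (b) follows because $1-\Phi(R)^m(1-a)\ge1-\Phi(R)+2^{-m}a$ for $a\ge0$. For part (a), the case $\beta_1=0$ of Lemma~\ref{lem:bias} gives
\[
T_2\lesssim\sqrt{\log n}\,(k/n)^{1/d}\le\sqrt{\log n}\;n^{-1/(2d)}.
\]
Take $R=\sqrt{\log n}$. Then $1-\Phi(R)$ and $e^{-R^2}$ are at most $n^{-1/2}$, and $\omega_{\bbg}^E\le\omega_{\bbg}$. \qed

\medskip
The first two lemmas rest on the following facts about the graph.

\begin{lemma}\label{lem:geometry}
Let $\bx_1,\dots,\bx_n\in\R^d$ be distinct, let $r_i$ be the distance from $\bx_i$ to its $k$-th nearest neighbor, and let $M=\max_i\|\bx_i\|_2$. There is $\gamma$, depending only on $d$, such that every vertex has in-degree at most $\gamma k$ and
\begin{equation}\label{eq:volume}
\sum_{i=1}^n r_i^d\le\gamma k(3M)^d.
\end{equation}
\end{lemma}

\begin{proof}
Cover the unit sphere by $\gamma$ sets of diameter less than $1$. Two unit vectors in the same set have inner product greater than $1/2$. We claim that, for every $\bx\in\R^d$,
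\begin{equation}\label{eq:overlap}
\#\{i:0<\|\bx_i-\bx\|_2\le r_i\}\le\gamma k.
\end{equation}
Otherwise $k+1$ of the counted vectors $\bv_i=\bx_i-\bx$ have their directions in one set. If $\bv_i$ is a longest of them, each of the other $k$ satisfies
\[
\|\bx_i-\bx_j\|_2^2<\|\bv_i\|_2^2+\|\bv_j\|_2^2-\|\bv_i\|_2\|\bv_j\|_2\le\|\bv_i\|_2^2\le r_i^2.
\]
This is impossible, since at most $k-1$ other points are closer to $\bx_i$ than $r_i$.

Taking $\bx$ to be a vertex in \eqref{eq:overlap} bounds its in-degree. Since $r_i\le2M$, each ball $B(\bx_i,r_i)$ lies in $B(\bm0,3M)$. Integrating \eqref{eq:overlap} over the latter ball gives \eqref{eq:volume}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:fluctuation}}

\emph{Bounded differences.} Replace one observation $\bZ_\ell$, the predictors being distinct both before and after. For $i\ne\ell$, the $k-1$ nearest neighbors of $i$ other than $\ell$ are neighbors of $i$ in both graphs. Hence the $i$-th inner sum in \eqref{eq:objective} changes in at most one term, and in none unless $i\to\ell$ in one of the two graphs. By Lemma~\ref{lem:geometry} there are at most $2\gamma k$ such $i$. Counting also the $k$ terms with $i=\ell$, we see that $\hat\cL(\bg;\cdot)$ changes by at most $c/n$, where $c=8\kappa(2\gamma+1)$.

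\medskip\noindent
\emph{Exchanges.} Let $\bZ'$ be an independent copy of $\bZ$. Almost surely, all $2n$ predictors are distinct. For $\sigma\in\{-1,1\}^n$, let $\bZ^\sigma$ have $i$-th entry $\bZ_i$ if $\sigma_i=1$ and $\bZ_i'$ otherwise. Put
\[
\Delta_{\bg}(\sigma)=\hat\cL(\bg;\bZ^\sigma)-\hat\cL(\bg;\bZ^{-\sigma}),
\]
where each sample uses its own graph. Take $\sigma$ uniform and independent of the data. Then $(\bZ^\sigma,\bZ^{-\sigma})$ has the law of $(\bZ,\bZ')$, so Jensen's inequality gives, for $\lambda>0$,
\begin{equation}\label{eq:ghost}
\E e^{\lambda T_1}
\le\E\exp\Bigl(\lambda\sup_{\bg\in\cG}|\hat\cL(\bg;\bZ)-\hat\cL(\bg;\bZ')|\Bigr)
=\E\exp\Bigl(\lambda\sup_{\bg\in\cG}|\Delta_{\bg}(\sigma)|\Bigr).
\end{equation}
Now fix $\bZ$ and $\bZ'$. The function $\Delta_{\bg}$ is odd, so $\E_\sigma\Delta_{\bg}=0$. Flipping one sign changes it by at most $2c/n$. By McDiarmid's inequality (Theorem~\ref{thm:mcdiarmid}),
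\begin{equation}\label{eq:subgaussian}
\E_\sigma e^{\lambda|\Delta_{\bg}(\sigma)|}\le2e^{\lambda^2c^2/(2n)}.
\end{equation}

\noindent
\emph{Union bound.} For each $\bg\in\cG$, record which thresholds in $n^{-1}\mathbb Z\cap[-\cB,\cB]$ are exceeded by each coordinate of $\bg$ at each of the $2n$ inputs $\bU_i,\bU_i'$. Let $\cC\subseteq\cG$ contain one representative of each record. This set does not depend on $\sigma$. Theorem~\ref{thm:patterns}, applied to each coordinate with at most $2n(2\cB n+1)$ pairs, gives
\[
|\cC|\le N:=\bigl(4(1+\cB)n^2\bigr)^{pV},\qquad V\lesssim\cH\cS\log\cS.
\]
At these inputs, each coordinate of $\bg$ is within $1/n$ of that of its representative. The generator occupies four kernel arguments in $\mathsf H_{\bg}$, and the graphs do not depend on $\bg$. Passing to the representative therefore changes $\Delta_{\bg}(\sigma)$ by at most $\epsilon=8L_\sfK\sqrt p/n$, for every $\sigma$. Summing \eqref{eq:subgaussian} over $\cC$ and using \eqref{eq:ghost},
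\[
\E e^{\lambda T_1}\le2N\exp\Bigl(\lambda\epsilon+\frac{\lambda^2c^2}{2n}\Bigr).
\]
Markov's inequality with $\lambda=nt/c^2$ yields $\P(T_1>\epsilon+t)\le2Ne^{-nt^2/(2c^2)}$. So, with probability at least $1-\delta$,
\[
T_1\le\epsilon+c\sqrt{\frac{2\log(2N/\delta)}{n}}\lesssim\rho_n.
\]
The last step uses $\log(4(1+\cB)n^2)\lesssim\cB^2\log n$, which holds because $\cB\ge C_0$. \qed

\subsubsection{Proof of Lemma~\ref{lem:bias}}

Given the predictors, the two arguments of the inner product defining $\mathsf H_{\bg}(\bZ_i,\bZ_j)$ are independent for $i\ne j$, with means $h_{\bg}(\bX_i)$ and $h_{\bg}(\bX_j)$. Every out-degree is $k$, so
\[
\cL(\bg)-\E\hat\cL(\bg;\bZ)=\E\,\frac1{nk}\sum_{i\to j}\bigl\langle h_{\bg}(\bX_i),h_{\bg}(\bX_i)-h_{\bg}(\bX_j)\bigr\rangle_\cK.
\]
Define $r_i$ and $M$ from $\bX_1,\dots,\bX_n$ as in Lemma~\ref{lem:geometry}. By \eqref{eq:holder},
\begin{equation}\label{eq:bias}
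T_2\le C_3\,\E\,\frac1{nk}\sum_{i\to j}a_{ij}\,r_i^{\beta_2},\qquad
a_{ij}=1+2\|\bX_i\|_2^{\beta_1}+\|\bX_j\|_2^{\beta_1}.
\end{equation}
Let $q\in\{\beta_2,2\beta_2\}$ and $\tau=\min\{q/d,1\}$. Using $r_i\le3M$, then Jensen's inequality and \eqref{eq:volume},
\[
\frac1n\sum_i\Bigl(\frac{r_i}{3M}\Bigr)^q\le\frac1n\sum_i\Bigl(\frac{r_i}{3M}\Bigr)^{d\tau}\le\Bigl(\frac{\gamma k}{n}\Bigr)^\tau.
\]
A union bound gives $\P(C_2M^\alpha>\log n+t)\le C_1e^{-t}$ for $t>0$, so $\E M^q\lesssim(\log n)^{q/\alpha}$. Hence
\begin{equation}\label{eq:moments}
\E\,\frac1n\sum_ir_i^q\lesssim(\log n)^{q/\alpha}(k/n)^{\min\{q/d,\,1\}}.
\end{equation}
If $\beta_1=0$, then $a_{ij}=4$, and \eqref{eq:moments} with $q=\beta_2$ finishes the proof. In general, each vertex lies on at most $(1+\gamma)k$ edges, so
\[
\E\,\frac1{nk}\sum_{i\to j}a_{ij}^2\lesssim1+\E\|\bX\|_2^{2\beta_1}\lesssim1.
\]
Apply the Cauchy--Schwarz inequality to \eqref{eq:bias}, and use \eqref{eq:moments} with $q=2\beta_2$. \qed

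\subsubsection{Proof of Lemma~\ref{lem:approx}}

Expanding the square shows that $\|\sfK(\by,\cdot)-\sfK(\by',\cdot)\|_\cK^2\le\min\{4\kappa,\,2L_\sfK\|\by-\by'\|_2\}$. Jensen's inequality in \eqref{eq:loss} then gives, for every $\bg$,
\begin{equation}\label{eq:transfer}
\cL(\bg)\le4\kappa\,\P(\bU\notin E)+2L_\sfK\sup_{\bu\in E}\|\bg(\bu)-\bbg(\bu)\|_2.
\end{equation}
Here $\P(\bU\notin E)\le2m(1-\Phi(R))+C_1e^{-C_2R^\alpha}$, so it remains to approximate $\bbg$ on $E$.

For $\bw\in\R^D$, with floors taken coordinatewise, the interval $\{t\in[0,1):\lfloor\bw+t\bm1\rfloor=\bm0\}$ has length
\[
\phi(\bw)=\bigl(1-\max\{0,w_1,\dots,w_D\}+\min\{0,w_1,\dots,w_D\}\bigr)_+.
\]
Let $\Pi$ clip each coordinate to $[-R,R]$. For an integer $J\ge1$ chosen below, put $s=R/J$ and
\begin{equation}\label{eq:interpolant}
\bg_R(\bu)=\int_0^1\bbg\bigl(s\lfloor\Pi\bu/s+t\bm1\rfloor\bigr)\,dt
=\sum_{\bv\in\{-J,\dots,J\}^D}\bbg(s\bv)\,\phi(\Pi\bu/s-\bv).
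\end{equation}
The integral averages values of $\bbg$ at points of $E$ within distance $s\sqrt D$ of $\Pi\bu$. Thus $\|\bg_R\|_\infty\le C_0\le\cB$, and $\|\bg_R-\bbg\|_2\le\omega_{\bbg}^E(s\sqrt D)$ on $E$.

The sum shows that $\bg_R$ is a network. Indeed, $a=a_+-(-a)_+$ and $\max\{a,b\}=a+(b-a)_+$, so each map $\bu\mapsto\phi(\Pi\bu/s-\bv)$ is computed by a block of $A$ hidden layers of width $A$, with $A$ depending only on $D$. In each hidden layer of the large network, reserve $2(D+p)$ units to carry $\bu$ and a running sum in $\R^p$. Tile the remaining units with blocks, each of which reads $\bu$ and adds its term to the sum. By Assumption~\ref{ass:net}, the number of blocks available is
\[
\Bigl\lfloor\frac{\cH-1}{A}\Bigr\rfloor\Bigl\lfloor\frac{\cW-2(D+p)}{A}\Bigr\rfloor\ge\frac{\cH\cW}{4A^2}\ge3^D.
\]
Take the largest $J$ with $(2J+1)^D\le\cH\cW/(4A^2)$. Then $\bg_R\in\Net$ and $s\lesssim R(\cH\cW)^{-1/D}$. Since $E$ is convex, $\omega_{\bbg}^E(\ell r)\le\ell\,\omega_{\bbg}^E(r)$ for positive integers $\ell$. Therefore $\omega_{\bbg}^E(s\sqrt D)\lesssim\omega_{\bbg}^E(2R(\cH\cW)^{-1/D})$, and \eqref{eq:transfer} completes the proof. \qed

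\begin{remark}\label{rem:narrow}
\citet{cch} apply the padding convention to a different network. By Theorem 1.1 of \citet{shen}, for all positive integers $N,L$, a continuous $f$ on $[0,1]^D$ with modulus $\omega_f$ is uniformly within $19\sqrt D\,\omega_f((NL)^{-2/D})$ of a ReLU network of width $3^{D+3}\max\{D\lfloor N^{1/D}\rfloor,N+1\}$ and depth $12L+14+2D$. They take $N=\lfloor\sqrt\cW\rfloor$ and $L=\lfloor\sqrt\cH\rfloor$. Suppose one assumes only that $\cG$ contains this approximant of $\bbg$ (one copy per coordinate, rescaled to $E$ and clipped at $\pm C_0$). Inserting it into \eqref{eq:transfer} gives the bound of Lemma~\ref{lem:approx}, and nothing else changes. So Theorem~\ref{thm:main} holds for every architecture to which their proof applies.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:convergence}}

Use Theorem~\ref{thm:main}(b) with $\delta=n^{-2}$. By the Borel--Cantelli lemma and the uniform continuity of $\bbg$ on cubes, almost surely
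\[
\limsup_{n\to\infty}\cL(\hat\bg)\lesssim1-\Phi(R)^m\bigl(1-C_1e^{-C_2R^\alpha}\bigr)\quad\text{for all }R>0.
\]
Let $R\to\infty$. Convergence in expectation follows because $0\le\cL\le4\kappa$. \qed

\section{When does Condition \eqref{eq:holder} Hold?}\label{app:holder}

This appendix is not used in the proof of Theorem~\ref{thm:main}. We first explain why the class must be restricted. Combining the cases $\bx=\bx_1$ and $\bx=\bx_2$ of \eqref{eq:holder} bounds $\|h_{\bg}(\bx_1)-h_{\bg}(\bx_2)\|_\cK^2$, and shows that the maps $h_{\bg}$, $\bg\in\cG$, are uniformly equicontinuous on bounded subsets of $\cX$. If $\cG$ contains the zero network, the same is then true of the maps $\bx\mapsto\E\,\sfK(\bg(\bmeta,\bx),\cdot)$.

As $\bX$ has no atoms, some bounded subset of $\cX$ contains arbitrarily close pairs of distinct points. With unrestricted weights, a steep ramp in $\bx$ takes two fixed values $\by\ne\by'$ at any such pair. For a characteristic kernel $\sfK(\by,\cdot)\ne\sfK(\by',\cdot)$, which contradicts equicontinuity. A Lipschitz constraint removes the problem and leaves the error bound unchanged.

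\begin{proposition}\label{prop:lipschitz}
Suppose that Assumptions~\ref{ass:kernel} and~\ref{ass:net} hold, and that $\bbg$ is $\Lambda$-Lipschitz with $\|\bbg\|_\infty\le C_0$. Let $\cG$ consist of the $\sqrt D\Lambda$-Lipschitz members of $\Net$. Then \eqref{eq:holder} holds with $\beta_1=0$, $\beta_2=1$ and $C_3=2L_\sfK(1+\sqrt D)\Lambda$, and $\bg_R\in\cG$ for all $R>0$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:lipschitz}}

By \eqref{eq:loss}, $f=h_{\bg}(\bx)$ is a $2L_\sfK$-Lipschitz function on $\R^p$. The reproducing property gives
\[
\langle f,h_{\bg}(\bx')\rangle_\cK=\E\bigl[f(\bbg(\bmeta,\bx'))-f(\bg(\bmeta,\bx'))\bigr],
\]
which is $C_3$-Lipschitz in $\bx'$. This proves \eqref{eq:holder}. Next, $\int_0^1|\lfloor a+t\rfloor-\lfloor b+t\rfloor|\,dt=|a-b|$ for all real $a,b$. The integral in \eqref{eq:interpolant} therefore yields
\[
\|\bg_R(\bu)-\bg_R(\bu')\|_2\le\Lambda\|\Pi\bu-\Pi\bu'\|_1\le\sqrt D\Lambda\|\bu-\bu'\|_2,
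\]
so $\bg_R\in\cG$. \qed

\section{Technical Results}

These are the results quoted in the proof of Lemma~\ref{lem:fluctuation}. The first is the exponential-moment form of the inequality of \citet{mcdiarmid}; see also the proof of Theorem 6.2 in \citet{blm}.

\begin{theorem}[McDiarmid]\label{thm:mcdiarmid}
Suppose $f:\{-1,1\}^n\to\R$ changes by at most $a$ when one coordinate is flipped. For uniform $\sigma$ and every $\lambda\in\R$,
\[
\E e^{\lambda(f(\sigma)-\E f(\sigma))}\le e^{\lambda^2na^2/8}.
\]
\end{theorem}

The second combines the pseudo-dimension bound of \citet{bartlett} with the lemma of \citet{sauer}.

\begin{theorem}[Bartlett, Harvey, Liaw and Mehrabian; Sauer]\label{thm:patterns}
The real-valued functions $f$ computed by a ReLU architecture with at most $\cH$ layers and at most $\cS\ge2$ parameters have pseudo-dimension at most $V=C\cH\cS\log\cS$, where $C$ is universal. Consequently, for any $Q$ pairs $(\bu_j,t_j)$ of an input and a real threshold, the binary vector $(\mathbf 1\{f(\bu_j)>t_j\})_{j\le Q}$ takes at most $(Q+1)^V$ values as $f$ varies.
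\end{theorem}

\end{document}
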